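\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf The Optimal Linear Rate for Inverse Problems Using\\ Generative Models at Every Condition Number Above Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a projection oracle for a generative network, projected gradient descent solves nonlinear inverse problems at a linear rate when the restricted condition number $\kappa$ is less than $2$. We remove this restriction and determine the cost of doing so. If the target lies in a known $d$-dimensional space, possibly the whole ambient space, then for every $\kappa\ge2$ accuracy $\delta$ can be reached with $(\kappa/2)^{d/2}\log(1/\delta)$ oracle calls, up to a factor polynomial in $d$ and $\log\kappa$. The algorithm is deterministic and tolerates inexact projections and noise. We prove a matching lower bound for randomized algorithms, even for ReLU generators. We also give a randomized method whose number of calls depends only on the Gaussian width of the model.
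\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

A generative network $G:\R^k\to\R^n$ serves as a prior in an inverse problem by confining the estimate to $\cS=\mathrm{Range}(G)$. If $F$ measures disagreement with the observations, one is led to
\begin{equation}\label{eq:cop}
\min~F(x)\quad\text{s.t.}\quad x\in\cS .
\end{equation}
The set $\cS$ is nonconvex and has little visible structure. It is therefore natural to treat projection onto $\cS$ as a primitive, and to ask how many projections are needed to solve \eqref{eq:cop}.

Hegde \cite[Theorem 1]{hegde} gave an answer for well-conditioned problems. Suppose that $F$ is $\alpha$-strongly convex and $\beta$-smooth on pairs of points of $\cS$, and let $\kappa=\beta/\alpha$. If $\kappa<2$, then projected gradient descent (PGD) with $\varepsilon$-approximate projections contracts the objective gap by $\kappa-1$ per step,\footnote{This is the factor derived in the proof in \cite{hegde} and stated in the extended version \cite{shah21}.} up to an error $O(\varepsilon+\gamma\Delta)$. Here $\gamma$ bounds the gradient at the solution and $\Delta$ is the diameter of $\cS$.

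The hypothesis $\kappa<2$ can be destroyed by mild correlation among measurements or by a mildly nonlinear sensor. Both \cite{hegde} and \cite{shah21} leave open how to relax it. We ask for the best possible convergence rate once it fails.

\subsection{Contributions}

Let $d$ be the dimension of an affine space known to contain the target. One may always take $d=n$. If the last layer of $G$ is affine and known, then $d$ can be taken to be its rank.

\textbf{Contribution I} (Theorem~\ref{thm:upper}) is a deterministic algorithm that converges linearly for every $\kappa$, with no assumption on the geometry or diameter of $\cS$. For $\kappa\ge2$ it halves the error, until the noise level is reached, using
\[
O\!\left(d^5\log^2(d\kappa)\right)\cdot(\kappa/2)^{d/2}
\]
projections and evaluations of $(F,\nabla F)$. In particular, polynomially many calls suffice for $\kappa\le2+O(\log d/d)$.

\textbf{Contribution II} (Theorem~\ref{thm:lower}) shows that this rate is optimal. Whenever $(\kappa/2)^{d/2}\ge40$, every randomized algorithm needs
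\[
\Omega\!\left((\kappa/2)^{d/2}\,\frac{\log(1/\delta)}{\log(d\kappa)}\right)
\]
calls to reach a small accuracy $\delta$. This holds for ReLU generators with exact projections and no noise. The base $\kappa/2$, the exponent $d/2$ and the factor $\log(1/\delta)$ are thus all exact, and so is the width $\log d/d$ of the polynomial regime, up to constants.

\textbf{Contribution III} (Theorem~\ref{thm:width}) treats models that are simple but lie in no known small subspace. A randomized method halves the error with $\kappa^{O(\omega^2)}$ calls, where $\omega$ is a local Gaussian width of $\cS$.

These are bounds on oracle calls. For general $\kappa$, our first algorithm also performs a geometric search that makes no calls but is not computationally efficient. For $\kappa\le2+1/(5d)$ we give a version that runs in polynomial time. For fixed $\kappa<2$, PGD remains faster.

\subsection{Techniques}

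The upper bound is built from a test between two balls. If two balls of radius $s$ have centers slightly more than $\sqrt{2\kappa}\,s$ apart, the test names one that misses the target. It evolves two coupled probability measures on $\cS$, and their variances cancel the terms that obstruct the analysis of PGD when $\kappa\ge2$.

To use the test, we maintain a finite set of candidate locations. The isodiametric inequality shows that either many candidates lie in one tiny ball, or two testable balls each contain roughly a $(2/\kappa)^{d/2}$ fraction of them. In both cases we can dispose of that fraction.

For the lower bound we hide the target between two parallel sheets. The objective on the sheets is a fixed quadratic that is compatible with targets throughout a ball of radius about $\sqrt{\kappa/2}$, whereas one call inspects only three balls of radius about $1$. We repeat this construction at geometrically decreasing scales.

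\section{BACKGROUND AND RELATED WORK}

\subsection{Generative networks}

Bora et al.\ \cite{bora} proved sample complexity bounds for compressive sensing with generative priors. Shah and Hegde \cite{shah18} analyzed PGD in that setting. Nonlinear measurements are treated in \cite{hegde,shah21,liuhan}, and learned projectors in \cite{raj}. These PGD guarantees require good conditioning on $\cS$. Hand and Voroninski \cite{hv} avoid the projection oracle by assuming random weights and random measurements.

\subsection{Projections onto nonconvex sets}

For least squares over general models, Blumensath \cite{blumensath} proved convergence for $\kappa<3/2$. Golbabaee and Davies \cite{gd} reached $\kappa<2$ and required the lower isometry bound only at the target. To our knowledge, $\kappa<2$ is the widest published range for PGD on arbitrary sets. Larger ranges are available with extra structure, such as a relaxed sparsity level \cite{jtk}, bounded local concavity \cite{bh}, or a projection with a small restricted Lipschitz constant \cite{tag}. Garber \cite{garber} proves lower bounds for restricted projection oracles in convex problems.

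For arbitrary $\kappa$, one can project a fine net, keep the best point and shrink the search region, in the manner of optimistic optimization \cite{munos}. The usual volume estimate gives $(C\kappa)^{d/2}$ calls per halving for a constant $C>1$. Our bound is exponentially smaller, and its exponential factor disappears at $\kappa=2$. Exploration of an unknown set by nearest-neighbor queries is studied in \cite{hkmr,blackso}.

\subsection{Origins of the tools}

Estimation by tests between balls goes back to Le Cam and Birg\'e \cite{birge}. Our test is a Frank--Wolfe scheme. Nearest-point oracles appear in such schemes in \cite{gw}, and relaxation of nonconvex problems to measures appears in \cite{bonnans}. Bounding the volume of the set of centers of heavy balls through its diameter is in the spirit of Bourgain and Lindenstrauss \cite{bl}. Nested hard instances are a standard device \cite{ny}. Contribution III uses standard Gaussian peeling and shift estimates; a different use of noise for generative priors is the Langevin method of \cite{njh}.

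\section{MAIN ALGORITHM AND ANALYSIS}

Norms are Euclidean, $B(q,s)$ is a closed ball, and constants in $O(\cdot)$ are absolute unless stated otherwise. The function $F$ is continuously differentiable, and
\[
D_F(x,y)=F(y)-F(x)-\ip{\nabla F(x)}{y-x}.
\]

\subsection{Definitions and assumptions}

We use the two hypotheses of \cite{hegde}.

\begin{definition}[Approximate projection]
A map $P_G:\R^n\to\cS$ is an $\varepsilon$-approximate projection if $\norm{z-P_G(z)}^2\le\norm{z-y}^2+\varepsilon$ for all $z\in\R^n$ and $y\in\cS$.
\end{definition}

\begin{definition}[Restricted strong convexity and smoothness]
$F$ satisfies RSC/RSS with constants $0<\alpha\le\beta$ if
\[
\tfrac\alpha2\norm{x-y}^2\le D_F(x,y)\le\tfrac\beta2\norm{x-y}^2\qquad\text{for all }x,y\in\cS.
\]
\end{definition}

The target is a point $x^*\in\cS$ with $\norm{\nabla F(x^*)}\le\gamma$. It may be a minimizer of \eqref{eq:cop} or the true signal in a noisy problem. We write
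\[
F^*=F(x^*),\qquad \nu=\sqrt{\varepsilon+\gamma^2/\alpha^2}.
\]
By increasing $\beta$ if necessary, we assume $\kappa=\beta/\alpha\ge2$. An algorithm knows $\alpha$, $\beta$, and an affine space $W\ni x^*$ of dimension $d\ge1$. We do not require $\cS\subseteq W$. A \emph{call} is one evaluation of $P_G$ or of the pair $(F,\nabla F)$ at any point of $\R^n$. The algorithm has no other access to $F$ or $G$.

\subsection{Contribution I: Linear convergence at every condition number}

Fix $\eta\in(0,1]$ and set
\[
\theta=\frac{\eta}{10},\qquad K=\frac{\kappa}{(1-\theta)^2},\qquad \tau=K-2,\qquad \Lambda=(1+\theta)^2\sqrt{K/2}.
\]
Then $\tau\ge\theta K$, because $2/K\le(1-\theta)^2$. Also $\Lambda^2\le(1+\eta)\kappa/2$, because $(1+\theta)^4(1-\theta)^{-2}$ is convex, equals $1$ at $\theta=0$, and is less than $2$ at $\theta=1/10$. The algorithms are written for $F$ rescaled so that $\alpha=1/(1-\theta)$. This changes neither $\kappa$ nor $\nu$.

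Algorithm~\ref{alg:main} is the outer method. It uses the subroutine \textsc{Test}, given below in Algorithm~\ref{alg:test}. A ball is \emph{heavy} for a finite set $Y$ if its center is in $W$ and it contains at least $\lambda|Y|$ points of $Y$, where
\[
\lambda^{-1}=6\Lambda^d\left(1+d\ln\bigl(20(d+1)\sqrt K\bigr)\right).
\]

\begin{algorithm}[h]
\caption{\textsc{Ball Elimination}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Inputs:} $x_0$, $R_0$, $T$; \textbf{Output:} $x_T$
\For{epochs $t=0,\dots,T-1$}
\State $R_t\gets2^{-t}R_0$,\quad $s_0\gets R_t/(10\sqrt K)$
\State $Y\gets$ a maximal $\theta s_0$-separated subset of $W\cap B(x_t,R_t)$
\While{$Y\ne\emptyset$}
\If{some ball $B(q,s_0)$ is heavy for $Y$}
\State record $P_G(q)$;\quad $Y\gets Y\setminus B(q,s_0)$ \label{ln:record}
\Else
\State find heavy balls $B(q_1,s)$, $B(q_2,s)$ with $s\ge s_0$ and $\norm{q_1-q_2}\ge2\Lambda s$
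\State $i\gets\textsc{Test}(q_1,q_2,(1+\theta)s)$;\quad $Y\gets Y\setminus B(q_i,s)$ \label{ln:test}
\EndIf
\EndWhile
\State $x_{t+1}\gets$ a point of least $F$-value among all points recorded in epochs $0,\dots,t$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $F$ satisfy RSC/RSS with any $\kappa\ge2$, and let $P_G$ be an $\varepsilon$-approximate projection. Put $r_\eta=1200\,\eta^{-2}\sqrt\kappa\,\nu$, and let $R_0>0$ satisfy $R_0\ge\max\{\norm{x_0-x^*},r_\eta\}$. For every $t\ge1$, Algorithm~\ref{alg:main} produces $x_t\in\cS$ with
\begin{equation}\label{eq:main}
\norm{x_t-x^*}\le\max\{2^{-t}R_0,\,r_\eta\},\qquad
F(x_t)-F^*\le\frac\alpha2\max\{2^{-t}R_0,\,r_\eta\}^2 .
\end{equation}
The number of calls in each epoch is
\[
O\!\left(\frac{d^2}{\eta^3}\log^2\frac{d\kappa}{\eta}\right)\cdot\left(\frac{(1+\eta)\kappa}{2}\right)^{d/2}.
\]
\end{theorem}

We first note two consequences of the normalization. For $x,y\in\cS$,
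\begin{gather}
\tfrac12\norm{x-y}^2\le D_F(x,y)\le\tfrac{(1-\theta)K}{2}\norm{x-y}^2,\label{eq:rsc}\\
\tfrac12\norm{x-x^*}^2-\nu^2/\theta\le F(x)-F^*\le K\left(\norm{x-x^*}^2+\nu^2\right).\label{eq:growth}
\end{gather}
The first holds since $\alpha\ge1$ and $\beta=(1-\theta)K$. For the second, let $r=\norm{x-x^*}$ and use $\gamma\le\alpha\nu$ to get
\[
\tfrac12r^2+\alpha\left(\tfrac\theta2r^2-\nu r\right)\le F(x)-F^*\le\alpha\nu r+\tfrac\beta2r^2 .
\]
Now use $\frac\theta2r^2-\nu r\ge-\nu^2/(2\theta)$ and $\alpha\le2$ on the left, and $\alpha\le\beta\le K$ on the right.

\subsubsection*{The test between two balls}

The test maintains finitely supported probability measures $\mu_1,\mu_2$ on $\cS$. Let $\E_i$ denote expectation over $x\sim\mu_i$, and let $j=3-i$. Define
\begin{align*}
p_i&=\E_i x,\qquad V_i=\E_i\norm{x-p_i}^2,\qquad \psi_i=\E_iF(x)-\tfrac12V_i,\\
w_i&=p_i-p_j+2\tau(p_i-q_i),\qquad z_i=p_i-\frac{\E_i\nabla F(x)+w_i}{2(K-1)},\\
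M_i(y)&=\E_i\Big[\ip{\nabla F(x)}{y-x}+\tfrac K2\norm{y-x}^2\Big]+\tfrac\tau2\left(\norm{y-p_i}^2-V_i\right)+\ip{w_i}{y-p_i}.
\end{align*}
Since $(K+\tau)/2=K-1$, the function $M_i(y)$ equals $(K-1)\norm{y-z_i}^2$ plus a constant. One projection therefore minimizes it over $\cS$ up to $(K-1)\varepsilon$.

\begin{algorithm}[h]
\caption{\textsc{Test}$(q_1,q_2,s)$}\label{alg:test}
\begin{algorithmic}[1]
\State $y_i\gets P_G(q_i)$ and $\mu_i\gets\delta_{y_i}$ (a point mass) for $i=1,2$
\State \textbf{if} $\norm{y_i-q_i}>2s$ for some $i$ \textbf{then return} $i$ \label{ln:far}
\State \textbf{if} $F(y_i)>F(y_j)+11Ks^2$ for some $i$ \textbf{then return} $i$ \label{ln:high}
\For{$\lceil70\theta^{-3}\rceil$ iterations}
\State $y_i\gets P_G(z_i)$ and $m_i\gets M_i(y_i)$ for $i=1,2$
\If{$m_1+m_2\ge-2\theta\tau s^2$}
\State \textbf{return} an $i$ maximizing $\ell_i=m_i+\psi_i-\psi_j+\tau\norm{p_i-q_i}^2+\frac12\norm{p_1-p_2}^2$ \label{ln:stop}
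\EndIf
\State $\mu_i\gets(1-\theta)\mu_i+\theta\delta_{y_i}$ for $i=1,2$
\EndFor
\State \textbf{return} $1$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:test}
\textsc{Test} makes $O(\theta^{-3})$ calls. If $\norm{q_1-q_2}\ge(1+\theta)\sqrt{2K}\,s$ and $\nu\le\theta^2s$, then it returns an index $i$ with $x^*\notin B(q_i,s)$.
\end{lemma}

\begin{proof}
Each iteration needs two projections and two new evaluations of $(F,\nabla F)$, which gives the count. We may assume that $x^*$ lies in one of the two balls, since otherwise both answers are correct.

\emph{Initial checks.} Suppose that $x^*\in B(q_i,s)$. Then $\norm{y_i-q_i}^2\le s^2+\varepsilon\le4s^2$, and so $\norm{y_i-x^*}\le3s$. By \eqref{eq:growth}, $F(y_i)\le F^*+10Ks^2$, while $F\ge F^*-s^2$ on $\cS$. Hence lines \ref{ln:far} and \ref{ln:high} cannot return this $i$. If the loop is entered, then both initial points satisfy $F(y)\le F^*+21Ks^2$, and therefore $\norm{y-x^*}^2\le44Ks^2$.

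\emph{Termination.} Consider the potential
\[
\Phi=\sum_{i=1}^2\left(\E_iF(x)+\tfrac\tau2V_i\right)+\Gamma,\qquad
\Gamma=\tau\sum_{i=1}^2\norm{p_i-q_i}^2+\tfrac12\norm{p_1-p_2}^2 .
\]
Initially $\Phi-2F^*\le(42K+8\tau+88K)s^2\le138Ks^2$, and at all times $\Phi-2F^*\ge-2s^2$. Thus $\Phi$ can decrease by at most $140Ks^2$ in total.

Let $e_i=y_i-p_i$, and mark updated quantities with $+$. Averaging the upper bound in \eqref{eq:rsc} and using $\E_i\norm{y_i-x}^2\ge\norm{e_i}^2$ gives
\[
\E_i^+F-\E_iF\le\theta\,\E_i\Big[\ip{\nabla F(x)}{y_i-x}+\tfrac K2\norm{y_i-x}^2\Big]-\tfrac K2\theta^2\norm{e_i}^2 .
\]
Since $p_i^+=p_i+\theta e_i$ and $w_i=\nabla_{p_i}\Gamma$, we also have
\begin{align*}
V_i^+-V_i&=\theta\left(\norm{e_i}^2-V_i\right)-\theta^2\norm{e_i}^2,\\
\Gamma^+-\Gamma&\le\theta\sum_i\ip{w_i}{e_i}+(\tau+1)\theta^2\sum_i\norm{e_i}^2 .
\end{align*}
In the resulting bound on $\Phi^+-\Phi$, the coefficient of $\theta^2\norm{e_i}^2$ is $-K/2-\tau/2+\tau+1=0$. Therefore
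\[
\Phi^+-\Phi\le\theta(m_1+m_2).
\]
An iteration that does not return lowers $\Phi$ by more than $2\theta^2\tau s^2\ge2\theta^3Ks^2$. So line~\ref{ln:stop} is reached within the allotted iterations.

\emph{Correctness of the answer.} Let $b_i=x^*-p_i$, so that $\E_i\norm{x^*-x}^2=\norm{b_i}^2+V_i$. The lower bound in \eqref{eq:rsc}, averaged over $\mu_i$, gives
\begin{align*}
M_i(x^*)&\le F^*-\E_iF+\tfrac{K-1}2\left(\norm{b_i}^2+V_i\right)+\tfrac\tau2\left(\norm{b_i}^2-V_i\right)+\ip{w_i}{b_i}\\
&=F^*-\psi_i+\left(\tau+\tfrac12\right)\norm{b_i}^2+\ip{w_i}{b_i}.
\end{align*}
The lower bound in \eqref{eq:growth}, averaged over the other measure $\mu_j$, gives
\[
F^*\le\psi_j-\tfrac12\norm{b_i+p_i-p_j}^2+\nu^2/\theta .
\]
Substituting this and the definition of $w_i$, we obtain
\[
M_i(x^*)\le\psi_j-\psi_i+\tau\norm{x^*-q_i}^2-\tau\norm{p_i-q_i}^2-\tfrac12\norm{p_1-p_2}^2+\nu^2/\theta .
\]
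We have $m_i\le M_i(x^*)+K\nu^2$. Moreover $\tau\ge\theta K$ implies $(K+1/\theta)\nu^2\le2\tau\nu^2/\theta^2<\theta\tau s^2$. Hence
\begin{equation}\label{eq:cert}
\ell_i<\tau\norm{x^*-q_i}^2+\theta\tau s^2\qquad(i=1,2).
\end{equation}
On the other hand, the triangle and Cauchy--Schwarz inequalities give
\[
\norm{q_1-q_2}^2\le\Big(\frac2\tau+1\Big)\Big(\tau\sum_i\norm{p_i-q_i}^2+\norm{p_1-p_2}^2\Big)=\frac K\tau\,(\ell_1+\ell_2-m_1-m_2).
\]
At line~\ref{ln:stop} it follows that $\ell_1+\ell_2\ge2(1+\theta)^2\tau s^2-2\theta\tau s^2\ge2(1+\theta)\tau s^2$. The returned index has $\ell_i\ge(1+\theta)\tau s^2$, and \eqref{eq:cert} gives $\norm{x^*-q_i}>s$.
\end{proof}

\subsubsection*{Finding balls to test}

Let $v_d$ be the volume of the unit ball in $\R^d$. The classical isodiametric inequality says that a measurable subset of $\R^d$ of diameter at most $2r$ has volume at most $v_dr^d$.

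\begin{lemma}\label{lem:heavy}
Let $Y\subset W$ be finite and nonempty with diameter at most $2R$, and let $s_0=R/(10\sqrt K)$. Either some ball of radius $s_0$ is heavy, or for some $s\ge s_0$ there are two heavy balls of radius $s$ whose centers are at least $2\Lambda s$ apart.
\end{lemma}

\begin{proof}
For $q\in W$, let $g(q)$ be the distance from $q$ to its $\lceil\lambda|Y|\rceil$-th nearest point of $Y$. The function $g$ is $1$-Lipschitz, and $B(q,s)$ is heavy exactly when $g(q)\le s$.

Suppose that both alternatives fail. Then $g>s_0$ everywhere, and the isodiametric inequality gives $\mathrm{vol}\{g\le s\}\le v_d(\Lambda s)^d$ for $s\ge s_0$. Put $s_1=2(d+1)R$ and $\Omega=\{g\le s_1\}$. Integrating the identity $g^{-d}=s_1^{-d}+d\int_g^{s_1}s^{-d-1}\,\mathrm ds$ over $\Omega$ yields
\begin{equation}\label{eq:I}
I:=\int_\Omega g(q)^{-d}\,\mathrm dq\le v_d\Lambda^d\left(1+d\ln\frac{s_1}{s_0}\right)=\frac{v_d}{6\lambda}.
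\end{equation}

We now bound $I$ from below. Fix $y\in Y$ and a unit direction $u$ in $W$. Write $\tilde g(r)=g(y+ru)$ and $a(r)=r/\tilde g(r)$. Since $\tilde g(r)\le r+2R$, the function $a$ first reaches $d/(d+1)$ at some $r_1\le2dR$. On $[0,r_1]$ we have $r<\tilde g(r)\le s_1$. There $a$ is Lipschitz, with $a'=(1-a\tilde g')/\tilde g\le2/\tilde g$ almost everywhere. Consequently
\[
\frac1e\le\Big(\frac d{d+1}\Big)^d=d\int_0^{r_1}a^{d-1}a'\,\mathrm dr\le2d\int_0^{r_1}\frac{r^{d-1}}{\tilde g(r)^d}\,\mathrm dr .
\]
Integrating over the unit sphere, whose area is $dv_d$, gives
\[
\int_\Omega\mathbf 1\{\norm{q-y}<g(q)\}\,g(q)^{-d}\,\mathrm dq\ge\frac{v_d}{2e}.
\]
For each $q$, fewer than $\lambda|Y|$ points $y\in Y$ satisfy $\norm{q-y}<g(q)$. Summing over $y$ therefore gives $\lambda I\ge v_d/(2e)$. This contradicts \eqref{eq:I}, since $2e<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
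By Lemma~\ref{lem:heavy}, each pass through the inner loop can be carried out and removes at least a $\lambda$ fraction of $Y$. A volume comparison shows that initially $|Y|\le(1+20\sqrt K/\theta)^d$. An epoch thus has $O(\lambda^{-1}d\log(\kappa/\eta))$ passes, each making $O(\eta^{-3})$ calls. This is the stated cost.

Suppose that $\norm{x_t-x^*}\le R_t$ and $R_t\ge r_\eta$. The second condition implies $\nu\le\theta^2s_0$. The first implies that $Y$ initially contains a point $y^*$ within $\theta s_0$ of $x^*$. If $y^*\in B(q_i,s)$ with $s\ge s_0$, then $x^*\in B(q_i,(1+\theta)s)$. By Lemma~\ref{lem:test}, line~\ref{ln:test} never removes $y^*$. So $y^*$ is removed in line~\ref{ln:record}, and the point recorded there satisfies
\[
\norm{P_G(q)-x^*}\le2\norm{q-x^*}+\sqrt\varepsilon\le3s_0 .
\]
Every later iterate $x_{t'}$, $t'>t$, has $F$-value no larger than this point. By \eqref{eq:growth},
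\begin{equation}\label{eq:epoch}
F(x_{t'})-F^*\le10Ks_0^2\le\tfrac\alpha2R_{t+1}^2,\qquad \norm{x_{t'}-x^*}^2\le22Ks_0^2\le R_{t+1}^2 .
\end{equation}
By induction, \eqref{eq:epoch} holds for every $t$ with $R_t\ge r_\eta$. If there is a last such $t$, then $R_{t+1}<r_\eta$, and \eqref{eq:epoch} covers all remaining iterates.
\end{proof}

For constant $\eta$, the limiting objective gap is $O(\beta\varepsilon+\beta\gamma^2/\alpha^2)$, with no dependence on $\Delta$. This implies a limiting gap of $O(\beta\varepsilon+\kappa\gamma\Delta)$, which is the form obtained in \cite{hegde}. Indeed, the implication is immediate if $\gamma\le\alpha\Delta$, and otherwise every point of $\cS$ has gap at most $\gamma\Delta+\beta\Delta^2/2\le\kappa\gamma\Delta$. Choosing $\eta=1/d$ gives the sharp rate.

\begin{corollary}\label{cor:rate}
If $\norm{x_0-x^*}\le R_0$ and $1200\,d^2\sqrt\kappa\,\nu\le\delta\le R_0/2$, then a point of $\cS$ within $\delta$ of $x^*$ can be found with
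\[
O\!\left(d^5\log^2(d\kappa)\,(\kappa/2)^{d/2}\log(R_0/\delta)\right)\ \text{calls}.
\]
\end{corollary}

Near $\kappa=2$, the search for heavy balls is unnecessary.

\begin{corollary}
If $\kappa\le2+1/(5d)$, then a box in $W$ that contains $x^*$ can have its longest side halved, while still containing $x^*$, with $O(d^4)$ calls and $O(nd^4)$ arithmetic operations. This can be repeated until that side has length $O(d\nu)$.
\end{corollary}

\begin{proof}
Take $\eta=1/(10d)$, so that $\Lambda^2\le1+1/(4d)$. Let the box have center $c$ and a longest side of length $2a$ in direction $u$. Put $L=2da$, $q_\pm=c\pm Lu$ and $s=L/\Lambda$. A point $y$ of the box with $\pm\ip{y-c}{u}\ge a/2$ satisfies
\[
\norm{y-q_\pm}^2\le da^2-La+L^2=L^2\left(1-\tfrac1{4d}\right)\le s^2 .
\]
If $a\ge10^4d\nu$, then Lemma~\ref{lem:test} applies, and one test removes a quarter of this side. At most $3d$ tests halve the longest side. An iteration of \textsc{Test} costs $O(n)$ operations, since it needs only the running averages of $x$, $\norm x^2$, $F(x)$, $\nabla F(x)$ and $\ip{\nabla F(x)}x$.
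\end{proof}

\subsection{Contribution II: A matching lower bound}

We now show that Corollary~\ref{cor:rate} is optimal up to a factor polynomial in $d$ and $\log\kappa$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $(\kappa/2)^{d/2}\ge40$ and $0<\delta\le(5d\kappa)^{-6}$. There are constants $\alpha,\beta$ with $\beta/\alpha=\kappa$ and a distribution over instances in which
\begin{itemize}
\item $G:\R^{d+1}\to\R^{d+2}$ is a ReLU network with compact range, and $P_G$ is exact;
\item $F$ is smooth and satisfies RSC/RSS with constants $\alpha,\beta$;
\item the minimizer $x^*$ of \eqref{eq:cop} has $\nabla F(x^*)=0$ and lies in the unit ball of a fixed $d$-dimensional subspace.
\end{itemize}
Any randomized algorithm making fewer than $c\,(\kappa/2)^{d/2}\log(1/\delta)/\log(d\kappa)$ calls has $\norm{\widehat x-x^*}>\delta$ with probability at least $3/4$.
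\end{theorem}

\begin{proof}
The notation in this proof is local. Set
\[
\zeta=\frac1{10d},\quad R^2=\frac\kappa2\cdot\frac{1-2\zeta}{1+2\zeta},\quad a=1-\frac1{R^2},\quad b=5d\kappa,\quad \rho=b^{-6},\quad J=\Big\lfloor\frac{\ln\delta}{\ln\rho}\Big\rfloor .
\]
We have $R^d\ge\frac34(\kappa/2)^{d/2}$, so $R>1$ and $0<a<1$. Also $J\ge1$. Let $C=[-2R,2R]^d$, and fix an open polytope $U\subset\R^d$ with $B(0,1+\zeta)\subset U\subset B(0,1+2\zeta)$. Say that $u\in C$ \emph{hits} $t$ if
\[
t\in(u+U)\cup(-u+U)\cup(au+U).
\]
For fixed $u$ and $t$ uniform in $B(0,R)$,
\begin{equation}\label{eq:hit}
\Pr[u\text{ hits }t]\le3(1+2\zeta)^dR^{-d}\le5(2/\kappa)^{d/2}.
\end{equation}

\emph{Step 1: nested sheets.} Draw $t_0,\dots,t_{J-1}$ independently and uniformly from $B(0,R)$. Put $c_0=0$ and $c_{j+1}=c_j+\rho^jt_j$. In $\R^d\times\R$, define
\begin{align*}
A_j&=\{(c_j+\rho^ju,\ \pm\rho^j):u\in C,\ u\text{ does not hit }t_j\}\quad(j<J),\qquad A_J=\{(c_J,0)\},\\
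Q_j(u,h)&=\norm{u-c_j}^2+R^2h^2\quad(j\le J).
\end{align*}
Let $A=\bigcup_jA_j$. Take a smooth function $\chi$ equal to $1$ on $B(0,1/3)$ and to $0$ outside $B(0,2/3)$, and set
\begin{equation}\label{eq:f}
f(w)=Q_0(w)+\sum_{j<J}\chi\!\left(\frac{w-(c_{j+1},0)}{\rho^j}\right)\bigl(Q_{j+1}(w)-Q_j(w)\bigr).
\end{equation}

By \emph{level-$j$ coordinates} we mean moving $(c_j,0)$ to the origin, dividing lengths by $\rho^j$, and dividing function values by $\rho^{2j}$. On $C\times\{\pm1\}$, the quantities $\norm w$, $Q_0(w)$ and $\norm{\nabla Q_0(w)}$ are at most $b$. Put $\xi=2b\rho<\zeta$. In level-$j$ coordinates, every point $w'\in A_i$ with $i>j$ lies within $2R\rho+b\rho\le\xi$ of $(t_j,0)$. Points of $A_i$ with $i\le j$ have $|h|\ge1$. Hence the $j$-th cutoff in \eqref{eq:f} equals $1$ near $A_i$ for $i>j$, and equals $0$ near $A_i$ for $i\le j$. It follows that $f=Q_i$ near $A_i$. In level-$j$ coordinates we therefore have
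\begin{equation}\label{eq:deep}
\norm{w'-(t_j,0)}\le\xi,\qquad|f(w')|\le\xi,\qquad\norm{\nabla f(w')}\le\xi\qquad(w'\in A_i,\ i>j).
\end{equation}

\emph{Step 2: conditioning.} We claim that
\begin{equation}\label{eq:fcond}
\tfrac{1-\zeta}2\norm{w-w'}^2\le D_f(w,w')\le(1+\zeta)R^2\norm{w-w'}^2\qquad(w,w'\in A).
\end{equation}
For two points of the same level this holds because $Q_j$ has Hessian eigenvalues $2$ and $2R^2$. Otherwise let $w\in A_j$ and $w'\in A_i$ with $i>j$. We check both orders of the pair in level-$j$ coordinates, writing $w=(u,\pm1)$ and $t=t_j$.

First replace $w'$ by the point $(t,0)$, assigned function value $0$ and gradient $0$. The squared distance becomes $N=1+\norm{u-t}^2$. The divergences $D_f(w',w)$ and $D_f(w,w')$ become
\[
D_1=R^2+\norm u^2,\qquad D_2=R^2-\norm t^2+\norm{u-t}^2 .
\]
Both lie in $[N/2,R^2N]$. For $D_2$ this follows from $\norm t\le R$, $\norm{u-t}\ge1$ and $R\ge1$. The lower bound on $D_1$ follows from
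\[
2D_1-N=\norm{u+t}^2-1+2(R^2-\norm t^2)\ge0 .
\]
The upper bound on $D_1$ is equivalent to $\norm u^2\le R^2\norm{u-t}^2$, which follows from
\[
1\le\norm{au-t}^2=(1-a)\norm t^2+a\norm{u-t}^2-a(1-a)\norm u^2\le1+a\left(\norm{u-t}^2-\frac{\norm u^2}{R^2}\right).
\]
Now restore $w'$. By \eqref{eq:deep}, each divergence changes by at most $4b\xi$, and the squared distance changes by at most $5b\xi$. Since $1<R^2\le b/10$, the total error in each inequality is at most $b^2\xi=2b^{-3}\le\zeta/8$. As $\norm{w-w'}\ge1/2$, this error is at most $\frac\zeta2\norm{w-w'}^2$. This proves \eqref{eq:fcond}.

\emph{Step 3: a connected model.} We use one more coordinate to connect $A$. Let $Z\subset\R^{d+1}$ be a fixed cube containing $A$ for all choices of the $t_j$. Let $\phi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. For a large $L$, define
\[
\cS=(A\times[0,2L])\cup(Z\times\{2L\}),\qquad F(w,\sigma)=Q_0(w)+\sigma^2+H(w,\sigma),
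\]
where $H(w,\sigma)=\phi(\sigma/L)\,g(w)$ and $g=f-Q_0$. Let $x=(w,\sigma)$ and $x'=(w',\sigma')$ be in $\cS$. With $\phi_0=\phi(\sigma/L)$ and $\phi_1=\phi(\sigma'/L)$, direct expansion gives
\begin{align*}
D_H(x,x')&=\phi_0D_g(w,w')+(\phi_1-\phi_0)\bigl(g(w')-g(w)\bigr)+D_\phi(\sigma/L,\sigma'/L)\,g(w)\\
&=\phi_0D_g(w,w')+O(1/L)\norm{x-x'}^2 .
\end{align*}
In this step, implied constants may depend on $d,\kappa,J$, but not on $L$ or the $t_j$.

If $w,w'\in A$, then up to $O(1/L)\norm{x-x'}^2$ the divergence $D_F(x,x')$ equals
\[
\phi_0D_f(w,w')+(1-\phi_0)D_{Q_0}(w,w')+(\sigma-\sigma')^2,
\]
which obeys the bounds of \eqref{eq:fcond} with $\norm{x-x'}$ in place of $\norm{w-w'}$. Otherwise one of $\sigma,\sigma'$ equals $2L$. Then either both are at least $L$ and $D_H=0$, or $|\sigma-\sigma'|>L$ and $D_H=O(1/L)\norm{x-x'}^2$. So for large $L$, RSC/RSS holds on $\cS$ with $\alpha=1-2\zeta$ and $\beta=2(1+2\zeta)R^2$. The ratio of these constants is $\kappa$.

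The point $x^*=(c_J,0,0)$ lies in $W=\R^d\times\{0\}\times\{0\}$, has norm at most $2R$, and satisfies $\nabla F(x^*)=0$. By RSC it is the unique minimizer on $\cS$. Let $P_G$ return the lexicographically first nearest point.

The set $\cS$ is a connected finite union of simplices of dimension at most $d+1$. A simplex with vertices $v_0,\dots,v_l$ is the image of $\R^{d+1}$ under
\[
z\mapsto v_0+\sum_{i=1}^l\max\bigl\{0,\min\{2-z_1,z_1,\dots,z_i\}\bigr\}(v_i-v_{i-1}),
\]
and this map equals $v_0$ outside the slab $0\le z_1\le2$. Place these maps in disjoint slabs, and join them by polygonal paths in $\cS$ parametrized by $z_1$. The result is a continuous piecewise affine map with finitely many pieces and range $\cS$. Every such map is computed by a ReLU network \cite[Theorem 2.1]{arora}, which we take as $G$.

\emph{Step 4: what one call reveals.} For $j<J$, form the \emph{$j$-th reference instance} by filling the holes of $A_j$, deleting all $A_i$ with $i>j$, and keeping only the terms of index less than $j$ in \eqref{eq:f}. Extend it to $\R^{d+2}$ as in Step 3. It depends only on $t_0,\dots,t_{j-1}$.

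Consider a query $(w,\sigma)$, with $w=(z,h)$ in level-$j$ coordinates. Let $u$ be the projection of $z$ onto $C$. Call the query a \emph{miss at level $j$} if $u$ does not hit $t_j$. We claim that a miss receives the same answers in the true and reference instances, and lies at distance more than $\rho^j$ from $x^*$.

The points of $C\times\{\pm1\}$ nearest to $w$ have first component $u$, so they belong to $A_j$. A deeper point $(u',h')$ has $u'\in C$, $|h'|\le1$ and $\norm{u-u'}\ge1+\zeta-\xi>1$. By convexity of $C$,
\[
\norm{z-u'}^2\ge\norm{z-u}^2+\norm{u-u'}^2>\norm{z-u}^2+1 .
\]
Since $1+(h-h')^2\ge(|h|-1)^2$, every deeper point is strictly farther from $w$ than $A_j$ is. The two instances thus have the same nearest points. Taking the deeper point to be $A_J$ gives the distance claim. Finally, $\norm{z-t_j}\ge\norm{u-t_j}>1$, so all terms of index at least $j$ in \eqref{eq:f} vanish near $w$. The values and gradients therefore agree as well.

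\emph{Step 5: counting calls.} Fix the algorithm's random seed, and regard its output as a final query. Divide the run into stages $0,\dots,J-1$. Stage $j$ continues while the queries are misses at level $j$. The first query that is not a miss ends the stage and is passed to the next stage.

By Step 4, the history at the start of stage $j$ is determined by $t_0,\dots,t_{j-1}$. So is the sequence of queries that would follow if all were answered by the $j$-th reference instance. Let $m=\lfloor(\kappa/2)^{d/2}/40\rfloor\ge1$. By \eqref{eq:hit} and a union bound, the probability that stage $j$ is reached and ends after fewer than $m$ misses is at most $1/8$. By Markov's inequality, with probability at least $3/4$ this happens for at most $J/2$ stages.

On that event, an algorithm making fewer than $mJ/2$ calls cannot end all $J$ stages. Its output is then a miss at some level, so its error exceeds $\rho^{J-1}$. Finally, divide all lengths by $2R$ and $F$ by $4R^2$. This preserves $\alpha$ and $\beta$ and puts $x^*$ in the unit ball. The error now exceeds $\rho^{J-1}/(2R)\ge\rho^J\ge\delta$. The quantity $mJ/2$ has the stated order.
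\end{proof}

If no subspace is supplied, we can apply Corollary~\ref{cor:rate} with $d=n$ and Theorem~\ref{thm:lower} with $d=n-2$. For every fixed $\kappa>2$, large $n$ and small $\delta$, the noiseless oracle complexity of \eqref{eq:cop} in $\R^n$ is therefore $(\kappa/2)^{n/2}\log(1/\delta)$, up to a factor polynomial in $n$.

\subsection{Contribution III: Removing the ambient dimension}

Let $\xi$ be a standard Gaussian vector in $\R^n$. Suppose that a known $\omega\ge1$ satisfies
\begin{equation}\label{eq:width}
\E\sup_{y\in\cS\cap B(x^*,r)}|\ip{\xi}{y-x^*}|\le\omega r\qquad\text{for all }r>0 .
\end{equation}
The range of a ReLU network with $k$ inputs and $l$ layers of width at most $n$ lies in $n^{O(kl)}$ affine spaces of dimension at most $k$ \cite{bora}. Gaussian concentration and a union bound then give \eqref{eq:width} with $\omega^2=O(kl\log n)$.

Take $\eta=1$, and replace the elimination in epoch $t$ of Algorithm~\ref{alg:main} by independent chains
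\[
y_0=x_t,\qquad y_{i+1}=P_G\Big(y_i+\frac{2^{-i}R_t}{64\,\omega}\,\xi_i\Big),\qquad 0\le i<I=\lceil\log_2(10\sqrt K)\rceil,
\]
with fresh standard Gaussian vectors $\xi_i$. Record the endpoint of each chain.

\begin{theorem}\label{thm:width}
Assume \eqref{eq:width} and the hypotheses of Theorem~\ref{thm:upper} with $\eta=1$, and let $0<p\le1/2$. With $\kappa^{O(\omega^2)}\log(T/p)$ calls per epoch, this method satisfies \eqref{eq:main} for all $1\le t\le T$ with probability at least $1-p$.
\end{theorem}

\begin{proof}
Consider an epoch with $R_t\ge r_\eta$ and a step with $\norm{y_i-x^*}\le r:=2^{-i}R_t$. Then $r\ge s_0$, so $\varepsilon\le r^2/8$. Define
\[
X(\xi)=\sup\left\{\frac{|\ip\xi{y-x^*}|}{\norm{y-x^*}^2}:y\in\cS,\ \norm{y-x^*}>r/2\right\},
\]
with $\sup\emptyset=0$. Applying \eqref{eq:width} to the shells $2^{j-1}r<\norm{y-x^*}\le2^jr$, $j\ge0$, gives $\E X\le8\omega/r$. So the symmetric set $\mathcal E=\{X\le16\omega/r\}$ has Gaussian measure at least $1/2$.

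Put $\sigma=r/(64\omega)$. The query is $x^*+\sigma(\xi_i+v)$, where $\norm v\le64\omega$. By symmetry of $\mathcal E$,
\[
\Pr[\xi_i+v\in\mathcal E]=e^{-\norm v^2/2}\,\E\left[\mathbf 1_{\mathcal E}(\xi)\cosh\ip v\xi\right]\ge\tfrac12e^{-2048\omega^2}.
\]
On this event, $e=y_{i+1}-x^*$ has norm at most $r/2$. Otherwise the projection inequality would give
\[
\norm e^2\le2\sigma\ip{\xi_i+v}{e}+\varepsilon\le\tfrac12\norm e^2+r^2/8,
\]
which contradicts $\norm e>r/2$.

Since $I=O(\log\kappa)$, a chain started within $R_t$ of $x^*$ ends within $s_0$ of $x^*$ with probability at least $\kappa^{-O(\omega^2)}$. With the stated budget, some chain does so except with probability $p/T$, and then \eqref{eq:epoch} holds. Induction and a union bound over epochs complete the proof.
\end{proof}

Condition \eqref{eq:width} always holds with $\omega^2=n$. Theorem~\ref{thm:lower} therefore shows that for $\kappa\ge3$ the exponent $O(\omega^2)$ cannot be replaced by $o(\omega^2)$.

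\section{DISCUSSION}

Linear convergence with a generative prior does not require $\beta/\alpha<2$. Beyond that range, the number of calls needed to halve the error is $(\beta/2\alpha)^{d/2}$, up to a factor polynomial in $d$ and $\log(\beta/\alpha)$.

Several questions remain. We have not optimized the polynomial factor or the dependence of the noise level on $\eta$. We also do not know whether the optimal number of calls can be attained with a comparable number of arithmetic operations for all $\kappa$.

Finally, the lower bound concerns generators accessed through projections, and its networks may be very large. For a small ReLU network with known weights, one can enumerate the linear pieces at a cost comparable to that in Theorem~\ref{thm:width}. It would be useful to identify properties of trained networks that permit a substantially better rate.

\end{document}
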